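\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Fully Distributed Fixed-Gain Protocols for Leader-Follower Consensus of Linear Multi-Agent Systems with Directed Graphs: An Edgewise Relative Output Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a fully distributed consensus protocol has to raise its gains to suit the graph. For leader-follower consensus it does not, provided that each follower measures its relative output to each neighbor separately. For any stabilizable and detectable linear agent, we construct a nonlinear time-varying protocol whose Lipschitz constant is independent of the graph. It exchanges no messages and uses no absolute outputs. On every fixed directed graph with a spanning tree rooted at the leader, and in the absence of noise, disturbances and leader input, it reaches consensus at one graph-independent exponential rate. It does so despite input delays and actuator errors below a graph-independent threshold. A variant keeps the errors bounded under a bounded leader input of unknown size and under noise and disturbances of known size. The error bound of a follower depends on the graph only through its distance to the leader, and is exponential in that distance. We also prove three limitations. If the agents are not asymptotically stable, no protocol driven by the usual sums of relative outputs admits such a bound. If they are exponentially unstable, no Lipschitz protocol avoids the exponential dependence on distance, and none gives such bounds for all noise levels at once.
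\end{abstract}

\section{Introduction}

A consensus protocol is called fully distributed if an agent can design and run it without knowing any global property of the network. Classical linear protocols do not qualify, since their coupling gain is computed from the Laplacian spectrum \cite{li2010}. The standard remedy is to let each agent increase its gain for as long as it sees a disagreement \cite{li2013,li2015,lldc}.

This remedy removes the graph from the design, but the size of the gain still reflects the graph. Remark \ref{remgain} below gives an unweighted graph with $N$ followers, each having at most two neighbors, on which any stabilizing choice of node gains for exponentially unstable agents includes a gain of order at least $2^N$. One would like a protocol whose gains, convergence rate and robustness margins are all settled once the agent model is known.

\subsection{Motivations and Related Works}

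Our starting point is the sequential observer design of Lv, Li, Duan and Chen \cite{lldc}. It gives fully distributed adaptive output feedback protocols for stabilizable and detectable agents on directed graphs. Each agent needs its absolute output, exchanges observer variables with its neighbors and, in the leader-follower case, knows a bound on the leader's input. The authors ask whether the first and the last of these requirements can be dropped.

Later works relaxed the information requirements and kept the adaptive gains. Absolute outputs were removed in \cite{lv2018}. Communication was removed in \cite{lv2020} by means of unknown input observers, whose existence restricts the zeros of the agent. The recent communication-free protocol of \cite{ssn} handles disturbances of unknown size for agents that are left-invertible, minimum-phase and of relative degree one. For linear protocols with fixed gains there are negative results: static diffusive coupling cannot synchronize even double integrators on all directed graphs with a spanning tree \cite{tuna,tegling}.

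There is a simple benchmark for what fixed gains might achieve. A designer who knows the graph can select a shortest-path tree and let each follower track its parent with a single-agent controller; see \cite{chenzhao} for designs based on a spanning tree. The gains and the rate are then independent of the graph, and the errors grow by at most a constant factor per hop. Agents that communicate can find such a tree by distance-vector iteration \cite{bellman}, or can rank their neighbors by transmitted freshness indices \cite{mitra}. An agent that has only relative outputs faces a harder task. Nobody tells it whether a neighbor is on its way to the leader or belongs to a group of followers that are tracking one another.

\subsection{Contributions}

We show that the benchmark can essentially be matched with no knowledge of the graph and no communication. Suppose that the graph is fixed and has a spanning tree rooted at the leader, and that the relative outputs are measured edge by edge. Theorem \ref{main} gives, for every stabilizable and detectable agent, one globally Lipschitz protocol under which
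$$\|x_i(t)-x_0(t)\|\le q^{h_i}M(t).$$
Here $h_i$ is the distance from the leader to follower $i$, and $q$ does not depend on the graph. The function $M$ measures the initial errors, the leader's input and a design offset, which must dominate the noise and disturbances. The number of agents and their degrees do not appear. The estimate tolerates small unknown input delays and actuator errors, with the same tolerance on every graph. To our knowledge, no earlier fully distributed communication-free protocol for general linear agents has graph-independent gains, rate and delay margin.

The protocol runs one observer per edge and deliberately omits the neighbor's input from it. The innovation of this observer therefore shows how active the neighbor is. Each follower adds to its input a pulse proportional to the error it believes it has, so its activity serves as an error bar for those who watch it. The main step of the proof shows that these error bars are valid on every edge, up to an additive term that does not accumulate around cycles.

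Several ingredients are borrowed. Attaching error bounds to estimates and combining them by minima comes from clock synchronization \cite{marzullo}. Signaling through the plant is an old idea in decentralized control \cite{witsenhausen,kobayashi}, and the pulse is detected through a parity relation \cite{chow}. What is new is their combination in a fixed-gain feedback loop and the analysis that is uniform over all graphs.

Theorems \ref{sums} and \ref{limits} explain the form of the result. If the agents are not asymptotically stable and only summed relative outputs are used, noise and disturbances can be amplified by a factor of order $2^N$ even at a neighbor of the leader. For exponentially unstable agents and Lipschitz protocols, the exponential dependence on $h_i$ and the need to know the noise level are both unavoidable.

\subsection{Outline of This Paper}

Section \ref{s2} collects notation and two lemmas. Section \ref{s3} presents the protocol and its analysis, and Section \ref{s4} proves the limitations. Section \ref{s5} gives design examples, and Section \ref{s6} lists open questions.

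\section{Mathematical Preliminaries}\label{s2}

{\it Notations}: We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, and $\mathbf{1}$ for the vector of ones. Minima and inequalities of vectors are understood entrywise. External signals are measurable and locally bounded. The set $\mathcal S_\alpha$ consists of the nonnegative functions $g$ on $[0,\infty)$ for which $e^{\alpha t}g(t)$ is nondecreasing. If $g\in\mathcal S_\alpha$ and $\alpha'>\alpha$, then
\begin{equation}\label{slow}
\int_0^te^{-\alpha'(t-s)}g(s)\,ds\le\frac{g(t)}{\alpha'-\alpha}.
\end{equation}

The agents are the nodes $0,1,\dots,N$ of a directed graph $\mathcal G$, and node $0$ is the leader. An edge from $j$ to $i$ means that $i$ senses $j$, in which case we write $j\in\mathcal N_i$ and call $j$ a neighbor of $i$. The length of a shortest directed path from $0$ to $i$ is denoted by $h_i$.

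The first lemma is a standard averaging fact. It allows a stabilizing feedback to be switched off half of the time.

\begin{lemma}\label{avg}
Let all eigenvalues of $A+BK$ have real parts less than $-b$. There exist $T>0$ and a smooth $T$-periodic scalar function $\chi$, vanishing on $[T/2,T]$, such that the transition matrix of $\dot x=(A+\chi(t)BK)x$ satisfies $\|\Phi(t,s)\|\le ce^{-b_1(t-s)}$ for all $t\ge s$, with some $c>0$ and $b_1>b$.
\end{lemma}

\begin{IEEEproof}
Take a smooth $1$-periodic function $\chi_0$ of mean one that vanishes on $[1/2,1]$, and put $\chi(t)=\chi_0(t/T)$. The monodromy matrix is $I+T(A+BK)+O(T^2)$. Its eigenvalues have the form $1+T\lambda_T$, where the numbers $\lambda_T$ tend to the eigenvalues of $A+BK$ as $T\to0$. Hence $T^{-1}\log|1+T\lambda_T|<-b$ for small $T$, and Floquet theory gives the estimate.
\end{IEEEproof}

The second lemma is a parity relation in the sense of \cite{chow}. It provides an input pulse that is visible at the output whatever the initial state and the zeros of the system may be.

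\begin{lemma}\label{parity}
Suppose that $C(sI-A)^{-1}B\not\equiv0$, and let $T>0$. There exist $c>0$ and a smooth $T$-periodic vector function $\psi\not\equiv0$, vanishing on $[0,T/2]$, such that every solution of $\dot x=Ax+Bu+f$ on $[T/2,T]$ satisfies
$$\Big|\int_{T/2}^T\psi^Tu\,dt\Big|\le c\int_{T/2}^T(\|Cx\|+\|f\|)\,dt.$$
\end{lemma}

\begin{IEEEproof}
Choose a row $C_k$ of $C$ with $C_k\,\mathrm{adj}(sI-A)B\not\equiv0$, and a smooth scalar function $\vartheta\not\equiv0$ supported in $(T/2,T)$. With $\partial=d/dt$, define on $[0,T]$
$$\lambda^T=C_k\,\mathrm{adj}(-\partial I-A)\vartheta,\quad \phi=\det(-\partial I-A)\vartheta,$$
and extend $\psi=B^T\lambda$ periodically. A nonzero function of compact support solves no nontrivial linear differential equation with constant coefficients, so $\psi\not\equiv0$. The adjugate identity gives $-\dot\lambda^T-\lambda^TA=\phi C_k$, and thus
$$\frac{d}{dt}(\lambda^Tx)=-\phi C_kx+\psi^Tu+\lambda^Tf.$$
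Integrate over $[T/2,T]$, at whose ends $\lambda$ vanishes.
\end{IEEEproof}

\section{Fixed-Gain Output Feedback Protocols for Leader-Follower Graphs}\label{s3}

The leader and the followers $i=1,\dots,N$ obey
\begin{equation}\label{model}
\begin{aligned}
\dot x_0&=Ax_0+Bu_0,\\
\dot x_i&=Ax_i+B(I+\Theta_i(t))u_i(t-\tau_i)+w_i,\\
y_{ij}&=C(x_i-x_j)+\nu_{ij},\qquad j\in\mathcal N_i,
\end{aligned}
\end{equation}
where $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$, and $u_i(t)=0$ for $t<0$. The constant delays $\tau_i\ge0$, the actuator errors $\Theta_i$, the disturbances $w_i$, the noises $\nu_{ij}$ and the leader's input $u_0$ are unknown. Follower $i$ knows $(A,B,C)$ and measures only the signals $y_{ij}$. It is not told whether the leader is among its neighbors.

\begin{assumption}\label{agent}
The triple $(A,B,C)$ is stabilizable and detectable, and $C(sI-A)^{-1}B\not\equiv0$.
\end{assumption}

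The last condition excludes only a trivial case. If the transfer matrix vanishes, every eigenvalue of $A$ is uncontrollable or unobservable. Then $A$ is Hurwitz, and $u_i=0$ already gives a graph-independent error bound.

\begin{assumption}\label{graph}
The graph $\mathcal G$ is fixed, and $h_i<\infty$ for all $i$. Equivalently, $\mathcal G$ has a spanning tree rooted at the leader.
\end{assumption}

Choose $K$, $F$ and $b>0$ so that the eigenvalues of $A+BK$ and $A+FC$ have real parts less than $-b$. Choose $\beta>0$ and $\eta>0$ with $(1+\eta)\beta<b$. Take $T$, $\chi$ and $\psi$ from Lemmas \ref{avg} and \ref{parity}. Follower $i$ uses $\chi_i(t)=\chi(t+t_i)$ and $\psi_i(t)=\psi(t+t_i)$, where the phase $t_i$ is arbitrary. Finally, fix an offset
$$\epsilon(t)=\epsilon_0e^{-\beta t}+\epsilon_\infty,$$
where $\epsilon_0,\epsilon_\infty\ge0$ are not both zero.

For each $j\in\mathcal N_i$, follower $i$ runs
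\begin{equation}\label{edge}
\begin{aligned}
\dot v_{ij}&=Av_{ij}+Bu_i+Fr_{ij},\qquad r_{ij}=Cv_{ij}-y_{ij},\\
\dot m_{ij}&=-bm_{ij}+\|r_{ij}\|,
\end{aligned}
\end{equation}
and it computes its input from
\begin{equation}\label{node}
\begin{aligned}
\hat e_i&=\min_{j\in\mathcal N_i}(v_{ij}+\kappa m_{ij}\mathbf 1),\\
\rho_i&=\min_{j\in\mathcal N_i}(\|v_{ij}\|+\kappa m_{ij}),\\
\dot\ell_i&=-b\ell_i+\rho_i+\|\hat e_i\|,\\
u_i&=\chi_iK\hat e_i+\gamma(\ell_i+\epsilon)\psi_i,
\end{aligned}
\end{equation}
with $m_{ij}(0)\ge0$ and $\ell_i(0)\ge0$. The positive constants $\gamma$ and $\kappa$ remain to be chosen.

The vector $v_{ij}$ is an estimate of the tracking error $e_i=x_i-x_0$, computed as if $j$ were the leader, and $\kappa m_{ij}$ plays the role of its error bar. Accordingly, $\hat e_i$ is a combined estimate of $e_i$, and $\rho_i$ is a presumed bound on $\|e_i\|$. In one half of each period the follower tracks. In the other half, which we call a pulse interval, it displays its presumed error through its motion.

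The right-hand sides of \eqref{edge} and \eqref{node} are globally Lipschitz in the protocol state and the measurements. In the maximum norm, the Lipschitz constant does not depend on the number of neighbors. In particular, the closed loop has a unique solution on $[0,\infty)$.

To write the error dynamics, put $e_0=0$, $w_0=0$ and
$$\begin{aligned}
\sigma_i(t)&=B\int_{t-\tau_i}^tu_i(s)\,ds,\qquad \bar e_i=e_i+\sigma_i,\\
g_i(t)&=w_i-A\sigma_i+B\Theta_iu_i(t-\tau_i),\\
z_{ij}&=\bar e_i-v_{ij},\qquad L_i=\ell_i+\epsilon .
\end{aligned}$$
Direct substitution gives
\begin{align}
\dot{\bar e}_i&=A\bar e_i+Bu_i+g_i-Bu_0,\label{ebar}\\
r_{ij}&=C(e_j-z_{ij})+C\sigma_i-\nu_{ij},\label{res}\\
\dot z_{ij}&=Az_{ij}-Fr_{ij}+g_i-Bu_0.\label{z1}
\end{align}
Inserting \eqref{res} into \eqref{z1} yields the stable form
\begin{equation}\label{z2}
\begin{aligned}
\dot z_{ij}={}&(A+FC)z_{ij}-F(Ce_j+C\sigma_i-\nu_{ij})\\
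&+g_i-Bu_0.
\end{aligned}
\end{equation}
If $j$ is a follower, then also
\begin{equation}\label{z3}
\begin{aligned}
\frac{d}{dt}(e_j-z_{ij})={}&A(e_j-z_{ij})+B(I+\Theta_j)u_j(t-\tau_j)\\
&+w_j+Fr_{ij}-g_i.
\end{aligned}
\end{equation}
The leader's input cancels in \eqref{z3}. This is why no bound on it will be needed in the design.

Let $R$ be the largest of all the numbers $\|e_i(0)\|$, $\|v_{ij}(0)\|$, $m_{ij}(0)$ and $\ell_i(0)$. Define
\begin{equation}\label{M}
\begin{aligned}
\Delta(t)&=\epsilon(t)+Re^{-\beta t}+\sup_{0\le s\le t}e^{-\beta(t-s)}\|u_0(s)\|,\\
M(t)&=\Delta(t)^{1+\eta}\epsilon(t)^{-\eta}.
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{agent} hold. There exist $\gamma,\kappa,\delta>0$ and $q>1$, depending only on $A,B,C,K,F,b,\beta,\eta,T,\chi,\psi$, with the following property. Let $\mathcal G$ be any graph satisfying Assumption \ref{graph}, and suppose that for all $i$, $j$ and $t$,
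\begin{equation}\label{small}
\begin{gathered}
\tau_i\le\delta,\qquad\|\Theta_i(t)\|\le\delta,\\
\|w_i(t)\|\le\delta\epsilon(t),\qquad\|\nu_{ij}(t)\|\le\delta\epsilon(t).
\end{gathered}
\end{equation}
Then, for all initial states, phases and leader inputs, the protocol \eqref{edge}, \eqref{node} ensures
\begin{equation}\label{bound}
\|x_i(t)-x_0(t)\|+\|u_i(t)\|+\ell_i(t)\le q^{h_i}M(t)
\end{equation}
for every follower $i$ and all $t\ge0$. Moreover,
$$\|v_{ij}(t)\|+m_{ij}(t)\le q^{1+\max\{h_i,h_j\}}M(t).$$
\end{theorem}

\begin{IEEEproof}
We impose throughout
$$0<\gamma\le1\le\kappa,\qquad 0<\delta\le\min\Big\{\frac1\kappa,\frac T2,\frac1{2p}\Big\}.$$
The symbols $c,c_0,c_1,\dots$ denote positive constants that depend only on the data listed in the theorem, and $c$ may change from line to line. None of them depends on $\gamma$, $\kappa$, $\delta$, the offset, the graph or the solution.

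Fix $b_1>b$ such that the estimate of Lemma \ref{avg} holds and $\|e^{(A+FC)t}\|\le ce^{-b_1t}$. For a signal $g$, write
$$[g](t)=\int_0^te^{-b_1(t-s)}\|g(s)\|\,ds,$$
and put $[g](t)=0$ for $t<0$. The integral of $\|g\|$ over $[\max\{0,t-2T\},t]$ is at most $c[g](t)$. If $g\in\mathcal S_b$, then $[g]\le cg$ by \eqref{slow}, and $g(s)\le cg(t)$ on that interval. These facts apply to $\epsilon$, $\Delta$, $M$ and $L_i$. Indeed, $\epsilon,\Delta\in\mathcal S_\beta$ and $\ell_i\in\mathcal S_b$, while $M\in\mathcal S_{(1+\eta)\beta}$ because $\epsilon$ is nonincreasing. With $\theta=\eta/(1+\eta)$, definition \eqref{M} gives
\begin{equation}\label{DM}
\epsilon\le\Delta\le M,\qquad\Delta=M^{1-\theta}\epsilon^\theta\le M^{1-\theta}L_i^\theta.
\end{equation}

Since $b_1>b$, the equations for $m_{ij}$ and $\ell_i$ imply
\begin{equation}\label{filters}
[r_{ij}]\le m_{ij},\quad[\rho_i]+[\hat e_i]\le L_i,\quad[u_i]\le cL_i.
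\end{equation}
Changing the order of integration gives $[\sigma_i]\le c\tau_i[u_i]$. Also $[u_i(\cdot-\tau_i)]\le c[u_i]$. Together with \eqref{small} and $\epsilon\le L_i$, this shows that
\begin{equation}\label{pert}
[\sigma_i]+[g_i]+[\nu_{ij}]+[w_j]\le c\delta L_i.
\end{equation}
We abbreviate $\mu_{ij}=m_{ij}+\delta L_i$.

{\it Step 1: A neighbor's pulse is always visible.}
Let $j\in\mathcal N_i$ be a follower and let $t\ge2T$. We claim that
\begin{equation}\label{visible}
\gamma L_j(t-2T)\le c\mu_{ij}(t).
\end{equation}
The interval $[t-2T,t-T/2]$ contains a whole pulse interval $\mathcal I$ of follower $j$, and $\mathcal I+\tau_j\subset[t-2T,t]$. On $\mathcal I$ we have $u_j=\gamma L_j\psi_j$ and $L_j\ge e^{-2bT}L_j(t-2T)$. Since $\delta\le1/(2p)$, every $\xi\in\mathbf R^p$ satisfies $\xi^T(I+\Theta_j)\xi\ge\xi^T\xi/2$.

Apply Lemma \ref{parity}, shifted to $\mathcal I+\tau_j$, to the system \eqref{z3}. The left-hand side of the lemma is at least
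$$\frac\gamma2e^{-2bT}L_j(t-2T)\int_{T/2}^T\psi^T\psi\,ds.$$
By \eqref{res}, the right-hand side is at most $c([r_{ij}]+[\sigma_i]+[\nu_{ij}]+[w_j]+[g_i])(t)$. Now \eqref{filters} and \eqref{pert} give \eqref{visible}.

{\it Step 2: An estimation error is either old or visible.}
We claim that, for every $j\in\mathcal N_i$ and all $t\ge0$,
\begin{equation}\label{old}
\|z_{ij}(t)\|\le c\big([e_j](t-2T)+\mu_{ij}(t)+\Delta(t)\big).
\end{equation}
Since $\|z_{ij}(0)\|\le2R$, the stable equation \eqref{z2} and \eqref{pert} give
\begin{equation}\label{stable}
\|z_{ij}\|\le c([e_j]+\delta L_i+\Delta).
\end{equation}
For $t\ge2T$, integrating \eqref{z1} over $[t-2T,t]$ gives
$$\|z_{ij}(t)\|\le c\big(\|z_{ij}(t-2T)\|+\mu_{ij}(t)+\Delta(t)\big).$$
Substituting \eqref{stable} at time $t-2T$ proves \eqref{old}. For $t<2T$, integrate \eqref{z1} over $[0,t]$ and use $R\le c\Delta(t)$.

{\it Step 3: The error bars are valid on all edges.}
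We show that, for a suitable $c_1\ge1$ and large $\kappa$, every follower satisfies
\begin{equation}\label{inv}
[e_i]\le c_1\big(L_i+M^{1-\theta}L_i^\theta\big)
\end{equation}
at all times. Suppose that \eqref{inv} holds for all followers on $[0,t^*-2T]$. This is vacuous if $t^*<2T$. In the next three displays the constants other than $c_1$ do not depend on $c_1$.

Insert \eqref{inv} into \eqref{old} and use \eqref{visible}. On $[0,t^*]$ we obtain, for every $j\in\mathcal N_i$,
\begin{equation}\label{zc}
\|z_{ij}\|\le\frac{cc_1}{\gamma}\big(\mu_{ij}+M^{1-\theta}\mu_{ij}^\theta\big)+c\Delta.
\end{equation}
This also holds if $j=0$ or $t<2T$, because then $[e_j](t-2T)=0$.

At each time, take a neighbor $j$ that attains the minimum defining $\rho_i$. For this neighbor, $\|v_{ij}\|\le\rho_i$ and $\mu_{ij}\le\bar\mu_i$, where $\bar\mu_i=(\rho_i+L_i)/\kappa$. Since $e_i=v_{ij}+z_{ij}-\sigma_i$,
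$$\|e_i\|\le\rho_i+\|\sigma_i\|+c\Delta+\frac{cc_1}{\gamma}\big(\bar\mu_i+M^{1-\theta}\bar\mu_i^\theta\big).$$
By \eqref{filters}, $[\bar\mu_i]\le cL_i/\kappa$. H\"older's inequality gives $[M^{1-\theta}\bar\mu_i^\theta]\le[M]^{1-\theta}[\bar\mu_i]^\theta\le c\kappa^{-\theta}M^{1-\theta}L_i^\theta$. Using also \eqref{DM}--\eqref{pert}, we find $c_0\ge1$ such that on $[0,t^*]$,
$$[e_i]\le c_0\Big(1+\frac{c_1}{\gamma\kappa^\theta}\Big)\big(L_i+M^{1-\theta}L_i^\theta\big).$$
Set $c_1=2c_0$ and require $\gamma\kappa^\theta\ge c_1$. Then \eqref{inv} holds on $[0,t^*]$. By induction in steps of length $2T$, both \eqref{inv} and \eqref{zc} hold at all times.

Since $M^{1-\theta}\mu_{ij}^\theta\le M+\mu_{ij}$, it follows from \eqref{zc} that $\|z_{ij}\|\le c_2\gamma^{-1}(\mu_{ij}+M)$. If we also require $\gamma\kappa\ge c_2$, then
\begin{equation}\label{valid}
\|z_{ij}\|\le\kappa m_{ij}+E_i,\qquad E_i=\kappa(\delta L_i+M),
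\end{equation}
for all $j\in\mathcal N_i$. The term $E_i$ does not involve $j$, however large the error of that neighbor may be.

{\it Step 4: Propagation along a shortest path.}
Fix a follower $i$ and a neighbor $k$ with $h_k=h_i-1$. By \eqref{valid}, every $j\in\mathcal N_i$ satisfies
$$\bar e_i-E_i\mathbf 1\le v_{ij}+\kappa m_{ij}\mathbf 1\le\bar e_i+(2\kappa m_{ij}+E_i)\mathbf 1.$$
Use the left inequality for all $j$ and the right one for $j=k$. With $Y=2\kappa m_{ik}+E_i$, this gives the first estimate in
\begin{equation}\label{fusion}
\|\hat e_i-\bar e_i\|\le Y,\qquad\rho_i\le\|\bar e_i\|+Y.
\end{equation}
The second follows from $\rho_i\le\|v_{ik}\|+\kappa m_{ik}$ and \eqref{valid}.

Fix a finite horizon $t^*$, and put $|g|_*=\sup_{0\le t\le t^*}\|g(t)\|/M(t)$. The numbers
$$X=|L_i|_*+|\hat e_i|_*,\qquad J=1+|e_k|_*$$
are finite. By \eqref{slow} and $(1+\eta)\beta<b$, each of the stable equations used below has gain at most $c$ in this norm, and its initial state contributes at most $c$. From \eqref{node} and \eqref{small},
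\begin{equation}\label{uX}
|u_i|_*\le cX,\qquad|\sigma_i|_*+|g_i|_*+|\nu_{ij}|_*\le c\delta X.
\end{equation}
Hence \eqref{z2}, \eqref{res} and \eqref{edge} give, for every $j\in\mathcal N_i$,
\begin{equation}\label{edgebound}
|z_{ij}|_*+|m_{ij}|_*\le c(1+|e_j|_*+\delta X).
\end{equation}
In particular, $|Y|_*\le c\kappa(J+\delta X)$. Equation \eqref{ebar} reads
$$\begin{aligned}
\dot{\bar e}_i={}&(A+\chi_iBK)\bar e_i+\chi_iBK(\hat e_i-\bar e_i)\\
&+\gamma L_iB\psi_i+g_i-Bu_0.
\end{aligned}$$
Lemma \ref{avg} and \eqref{fusion} therefore give
$$|\bar e_i|_*\le c(1+|Y|_*+\gamma X+\delta X).$$
The equation for $\ell_i$ and \eqref{fusion} give $X\le c(1+|\bar e_i|_*+|Y|_*)$. Combining the last three estimates,
\begin{equation}\label{loop}
X+|\bar e_i|_*\le c_3\kappa J+c_3(\gamma+\kappa\delta)X.
\end{equation}

We now select the parameters. First choose $\gamma$ with $c_3\gamma\le1/4$. Next choose $\kappa$ to meet the two requirements of Step 3. Last, choose $\delta$ with $c_3\kappa\delta\le1/4$. Then \eqref{loop} yields $X+|\bar e_i|_*\le2c_3\kappa J$, and by \eqref{uX},
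$$1+|e_i|_*+|u_i|_*+X\le q\,(1+|e_k|_*)$$
with $q=c\kappa$. Since $e_0=0$, induction on $h_i$ bounds the left-hand side by $q^{h_i}$. The horizon was arbitrary, so \eqref{bound} follows. The bound on the edge states follows from \eqref{edgebound} and $v_{ij}=\bar e_i-z_{ij}$, after enlarging $q$.
\end{IEEEproof}

The two natural choices of the offset give the following consequences of \eqref{M} and \eqref{bound}.

\begin{corollary}\label{exact}
In the setting of Theorem \ref{main}, let $\epsilon_\infty=0$ and suppose that $u_0$, $w_i$ and $\nu_{ij}$ vanish. Then, for all delays and actuator errors of size at most $\delta$,
$$\|x_i(t)-x_0(t)\|\le q^{h_i}\epsilon_0\Big(1+\frac R{\epsilon_0}\Big)^{1+\eta}e^{-\beta t}.$$
All inputs and protocol states tend to zero at the same rate. If $(A,B,C)$ is controllable and observable, any rate $\beta>0$ can be prescribed.
\end{corollary}

\begin{corollary}\label{robust}
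In the setting of Theorem \ref{main}, suppose that $\|w_i\|$ and $\|\nu_{ij}\|$ are at most a known level $\bar\nu>0$, and take $\epsilon_\infty=\bar\nu/\delta$. If $\|u_0\|\le\omega$, where $\omega$ is unknown, then
$$\limsup_{t\to\infty}\|x_i(t)-x_0(t)\|\le q^{h_i}\epsilon_\infty\Big(1+\frac\omega{\epsilon_\infty}\Big)^{1+\eta}.$$
\end{corollary}

\begin{remark}
Steps 1--3 use only that every follower has a neighbor. Step 4 uses one shortest path, which the followers never have to identify. No Laplacian eigenvalue or diagonal Lyapunov function enters, and this is why the constants are uniform. Adding followers or edges cannot increase $h_i$, so for given $M$ it cannot worsen the guarantee of an existing follower.
\end{remark}

\begin{remark}
The protocol needs neither the absolute outputs, nor the messages, nor the bound on $u_0$ used in \cite{lldc}. Information does pass between agents, but only through their motion. There are costs. A follower runs one observer per neighbor, and the pulses persist when $\epsilon_\infty>0$. Under a persistent leader input we obtain bounded errors, and we do not claim that they can be made arbitrarily small; the discontinuous protocol of \cite{lldc} is designed for exact tracking. Finally, the result requires a leader that reaches every follower.
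\end{remark}

\section{Limitations of Relative Output Feedback Protocols}\label{s4}

Throughout this section, Assumption \ref{agent} holds, and $\tau_i=0$, $\Theta_i=0$ and $u_0=0$.

\subsection{Protocols Based on Summed Measurements}

Node-based protocols begin by adding up the relative measurements of an agent. We show that this step already rules out a bound like \eqref{bound}. For $N\ge2$, let $\mathcal G_N$ be the graph with
$$\mathcal N_i=\{i-1,N\}\ \ (1\le i<N),\qquad\mathcal N_N=\{N-1\}.$$
It satisfies Assumption \ref{graph}, and $h_1=1$. Put $H_i=2^{N-1}-2^{N-1-i}$ for $0\le i<N$, and $H_N=2^{N-1}$. Then $H_0=0$, $H_1=2^{N-2}$, and
\begin{equation}\label{H}
\sum_{j\in\mathcal N_i}(H_i-H_j)=\begin{cases}0,&1\le i<N,\\1,&i=N.\end{cases}
\end{equation}

\begin{theorem}\label{sums}
Suppose that $A$ is not Hurwitz. On $\mathcal G_N$, let the inputs be generated by any deterministic causal law, possibly centralized, whose only measurements are the sums $\sum_{j\in\mathcal N_i}y_{ij}$. Assume that the closed loop has unique solutions on $[0,\infty)$. For every $\bar\nu>0$ there are noises and disturbances bounded by $\bar\nu$ such that, from zero initial agent states,
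$$\sup_{t\ge0}\|x_1(t)-x_0(t)\|\ge2^{N-2}\bar\nu/\|C\|.$$
\end{theorem}

\begin{IEEEproof}
Let $Av=(a+\mathrm i\varpi)v$ with $a\ge0$ and $v\ne0$. The solution of $\dot\xi=A\xi+e^{\mathrm i\varpi t}v$ with $\xi(0)=0$ is $e^{\mathrm i\varpi t}v\int_0^te^{as}ds$, which is unbounded. By taking the real or the imaginary part and scaling, we obtain a real signal $f$ with $\|f\|\le2^{1-N}\bar\nu$ for which the solution of $\dot\xi=A\xi+f$, $\xi(0)=0$, is unbounded. Let $t^*$ be the first time at which $\|\xi\|=\bar\nu/\|C\|$.

Let $x_i^\circ$ be the undisturbed solution. On $[0,t^*]$, apply $w_i=\pm H_if$ and $\nu_{N,N-1}=\mp C\xi$, with all other noises zero. Under the inputs of the undisturbed run, the states become $x_i^\circ\pm H_i\xi$. By \eqref{H}, all measured sums are unchanged, so these are the closed-loop solutions. For one of the two signs, $\|x_1(t^*)\|\ge H_1\|\xi(t^*)\|$, while $x_0\equiv0$.
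\end{IEEEproof}

On the same graph, the protocol \eqref{edge}, \eqref{node} with zero initial states and $\epsilon\equiv\bar\nu/\delta$ gives $\|x_1-x_0\|\le q\bar\nu/\delta$ for every $N$.

\begin{remark}\label{remgain}
Theorem \ref{sums} does not cover protocols that use absolute outputs, such as those of \cite{lldc}. For them, $\mathcal G_N$ shows how large the gains must be. Let $\mathcal L_1$ be the follower block of the Laplacian. With constant coupling weights $D=\mathrm{diag}(d_1,\dots,d_N)>0$, the distributed observer of \cite{lldc} has error matrix $I_N\otimes A+\mathcal L_1D\otimes FC$. The M-matrix $D\mathcal L_1$, which is similar to $\mathcal L_1D$, has an eigenvalue $\lambda>0$ with a nonnegative left eigenvector $\pi$. By \eqref{H}, $\lambda\sum_i\pi_iH_i=\pi_Nd_N$, so $\lambda\le2^{1-N}d_N$. If $A$ has an eigenvalue with positive real part, then $A+\lambda FC$ is unstable for all $\lambda$ in some interval $[0,\lambda_0)$. Stability thus requires $d_N\ge\lambda_02^{N-1}$.
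\end{remark}

\subsection{Lipschitz Protocols}

By a {\it Lipschitz protocol} we mean that a follower with $k$ neighbors runs
$$\dot\zeta_i=\mathcal F_k(t,\zeta_i,y_i),\quad u_i=\mathcal H_k(t,\zeta_i,y_i),\quad\zeta_i(0)=0.$$
Here $y_i$ lists the measurements $y_{ij}$ in an arbitrary fixed order. The maps $\mathcal F_k$ and $\mathcal H_k$ are piecewise continuous in $t$ and globally Lipschitz in $(\zeta_i,y_i)$, uniformly in $t$ and $k$. The protocol \eqref{edge}, \eqref{node}, with zero initial states and equal phases, is of this kind.

Such protocols propagate information at a finite speed. The next lemma is an elementary estimate of Lieb--Robinson type \cite{lieb}.

\begin{lemma}\label{speed}
For each Lipschitz protocol there is $\varsigma>0$ with the following property. On the path $0\to1\to\dots\to h$, consider two solutions with the same noises, disturbances and initial follower states, whose initial leader states differ by at most one in norm. Then the two values of $x_h$ differ by at most one on $[0,\varsigma h]$.
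\end{lemma}

\begin{IEEEproof}
Let $W_i$ be the norm of the difference of the two values of $(x_i,\zeta_i)$, and $W_0$ that of $x_0$. There is $\Lambda>0$, independent of $h$, such that $W_0(t)\le e^{\Lambda t}$ and $W_i(t)\le\Lambda\int_0^t(W_i+W_{i-1})\,ds$. Gronwall's inequality and induction give $W_h(t)\le e^{\Lambda t}(\Lambda t)^h/h!$. Take $\varsigma=1/(4\Lambda)$. Since $h!\ge(h/e)^h$, we have $W_h\le(e^{5/4}/4)^h\le1$ on $[0,\varsigma h]$.
\end{IEEEproof}

\begin{theorem}\label{limits}
Suppose that $A$ has an eigenvalue with real part $a>0$. Fix any Lipschitz protocol, let $w_i=0$, and consider initial states with $\|e_i(0)\|\le1$ for all $i$.

i) On the path of length $h$, without noise, some such initial state gives $\sup_t\|x_h-x_0\|\ge(e^{a\varsigma h}-1)/2$.

ii) There is a finite level $\bar\nu$ such that the errors of followers with $h_i=1$ have no common bound over all graphs satisfying Assumption \ref{graph}, all such initial states and all noises bounded by $\bar\nu$.
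\end{theorem}

\begin{IEEEproof}
Choose $\xi$ with $\|\xi\|=1$ and $\|e^{A\varsigma h}\xi\|=\|e^{A\varsigma h}\|\ge e^{a\varsigma h}$.

i) Start the followers at zero, and the leader at either $0$ or $\xi$. At time $\varsigma h$ the two leader states differ by at least $e^{a\varsigma h}$. By Lemma \ref{speed}, the two values of $x_h$ differ by at most one. One of the two errors therefore has the stated size.

ii) Let $\bar x$ be the noise-free trajectory of a single follower that starts at zero and whose only neighbor is a leader resting at zero. If $\bar x$ is unbounded, there is nothing to prove. Otherwise put $\bar\nu=\|C\|(1+\sup_t\|\bar x\|)$.

On the path of length $h$, apply the noises $\nu_{10}=0$ and $\nu_{i,i-1}=C\bar x$ for $2\le i\le h$. If all agents on the path start at a common state $\xi'$, then $x_i=e^{At}\xi'+\bar x$ for $1\le i\le h$, because each follower then measures $C\bar x$. Add a follower $h+1$ with neighbors $0$ and $h$, starting at zero, and write $x$ for its state. Consider two cases on $[0,\varsigma h]$.

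In the first case, the leader starts at $\xi$ and followers $1,\dots,h$ start at zero. Lemma \ref{speed} gives $\|x_h-\bar x\|\le1$, so the noise $\nu_{h+1,h}=Cx_h$ is bounded by $\bar\nu$. The added follower measures
$$y_{h+1,0}=C(x-e^{At}\xi),\qquad y_{h+1,h}=Cx.$$

In the second case, the leader starts at zero and followers $1,\dots,h$ start at $\xi$. Now $\|x_h-e^{At}\xi-\bar x\|\le1$, so the noise $\nu_{h+1,h}=C(x_h-e^{At}\xi)$ is bounded by $\bar\nu$. The added follower measures
$$y_{h+1,0}=Cx,\qquad y_{h+1,h}=C(x-e^{At}\xi).$$

List its two measurements in opposite orders in the two cases. Then $x$ is the same in both. The tracking error is $x-e^{At}\xi$ in the first case and $x$ in the second, so one of them has norm at least $e^{a\varsigma h}/2$ at time $\varsigma h$. The added follower is at distance one from the leader, and $h$ is arbitrary.
\end{IEEEproof}

\begin{remark}
Part i) shows that the factor $q^{h_i}$ in \eqref{bound} is optimal among Lipschitz protocols, up to the value of $q$, when the agents are exponentially unstable. It is akin to the string instability of linear vehicle chains \cite{seiler}. Part ii) shows that a Lipschitz protocol with bounds depending only on distance has to be designed for a noise level, as in Corollary \ref{robust}. A bound on the leader's input is not needed for the design.
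\end{remark}

\section{Design Examples}\label{s5}

The examples are analytical. We have not optimized $\gamma$, $\kappa$, $\delta$ and $q$, and the values supplied by the proof are conservative.

{\it Example 1}: Consider double integrators with position measurements,
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix}.$$
With $K=-[4\ \ 4]$ and $F=-[4\ \ 4]^T$, both $A+BK$ and $A+FC$ have a double eigenvalue at $-2$. Any rate $\beta<2$ is therefore available in Corollary \ref{exact}, on all graphs satisfying Assumption \ref{graph} at once. Since $C\,\mathrm{adj}(sI-A)B=1$, the pulse is simply a smooth bump, $\psi=\vartheta$.

On $\mathcal G_{32}$, Theorem \ref{sums} shows that any design based on summed relative positions has a worst-case error above $10^9\bar\nu$ at follower $1$. The bound that Theorem \ref{main} gives for this follower is the same as if it were the only follower.

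{\it Example 2}: Let
$$A=\begin{bmatrix}0&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}-1&1\end{bmatrix}.$$
The transfer function $(s-1)/(s(s-2))$ has both an unstable pole and an unstable zero, so the communication-free protocol of \cite{ssn} does not apply. The gains $K=-[4\ \ 6]$ and $F=-[10\ \ 16]^T$ again place all eigenvalues at $-2$. Lemma \ref{parity} gives the pulse $\psi=-\dot\vartheta-\vartheta$. This pulse is orthogonal to $e^t$, the input that the zero would hide. Theorem \ref{main} then yields any rate $\beta<2$, with a delay margin that does not shrink as the network grows.

\section{Conclusion}\label{s6}

On fixed leader-rooted directed graphs, fully distributed consensus of stabilizable and detectable linear agents requires neither adaptive gains nor communication, provided that relative outputs are measured edge by edge. The gains, the convergence rate and the tolerance to delays and actuator errors can all be fixed from the agent model. Under noise and disturbances of known size, the error bound of a follower depends on the graph only through its distance to the leader. For agents that are not asymptotically stable, this last property is impossible with summed measurements.

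It remains to be seen whether similar guarantees hold without a leader or on switching graphs, and how small the base $q$ can be made for a given Lipschitz constant.

\end{document}
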